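\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\mov}{\Theta_{\mathrm{mov}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Dynamics of Random Dot Product Graphs without Symmetry or Anchors:\\
Exact Identifiability and Minimax Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

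\begin{document}
\maketitle

\begin{abstract}
The links of an ecological, social or neural network change as its nodes change, and one would like to infer the law of that change from the network alone. In a Random Dot Product Graph, each snapshot determines the latent positions only up to its own orthogonal transformation. Dalla Riva (2026) proved that a symmetric generator reduces this ambiguity to one constant matrix, and left recovery from finite samples open. We replace symmetry by a rank condition. For nodes driven by an unknown drift and an unknown time-varying polynomial coupling, the angular velocity of any competing explanation solves a linear system whose observability is sufficient for identifiability. For analytic drifts we describe all competing explanations, which gives a necessary and sufficient criterion. It holds for an open dense set of drifts. We then show that the same rank condition permits optimal recovery. From $T$ graphs on $n$ nodes with sparsity $\rho\ge 1/T$, a $\beta$-smooth velocity field in dimension $d$, with $\beta,d\ge2$, can be estimated uniformly, up to one constant orthogonal matrix, at the rate
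\[
\Bigl(\frac{\log(n^2\rho T)}{n^2\rho T}\Bigr)^{\beta/(2\beta+2+d)}+\Bigl(\frac{\log n}{n}\Bigr)^{\beta/d}+T^{-\beta}.
\]
For independent nodes whose speed is bounded below, the middle exponent improves to $\beta/(d-1)$. Both rates are minimax up to constants, and they remain so if the true initial positions are revealed.
\end{abstract}

\section{Introduction}

Food webs, connectomes and contact networks are often observed as sequences of graphs on a common set of nodes. A Random Dot Product Graph (RDPG) describes each graph through latent positions $x_i\in\RR^d$, whose inner products give the edge probabilities \citep{young,athreya}. \citet{dr} proposed letting these positions follow a differential equation. This raises the question we study: \textbf{when, and how accurately, do the graphs determine that equation?}

The difficulty is gauge freedom. If $X(t)$ is the matrix of positions and $S(t)$ is any path of orthogonal matrices, then $X(t)$ and $X(t)S(t)$ generate the same graphs but have different velocities. The identifiability principle of \citet[Theorem~4]{dr} addresses this as follows. If $X$ has full column rank and $\dot X=NX$ with $N$ symmetric, then $XS$ has a symmetric generator only when $S$ is constant. The principle leaves \textbf{three problems} open.

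\begin{enumerate}
\item \textbf{Dynamics without symmetry.} A symmetric generator forces the total angular momentum of the nodes to vanish at all times. This excludes the spiral dynamics in that paper's own experiments, which are recovered there with stationary anchor nodes.
\item \textbf{The exact ambiguity.} The principle gives a sufficient condition. It does not say which other dynamics are identifiable, or what is lost when identifiability fails.
\item \textbf{Finite samples.} The principle concerns exact probabilities in continuous time. Stable recovery from finitely many random graphs is posed there as the central open problem.
\end{enumerate}

We solve these problems for dynamics $\dot x_i=f(x_i)+u_t(x_i)$. The drift $f$ is an unknown smooth field, and the coupling $u_t$ is an unknown path in a finite-dimensional space of polynomial fields. The polynomial and Laplacian dynamics of \citet{dr} are couplings of this kind.

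Other work fixes a moving frame by anchoring constraints \citep{jian}, or by requiring trajectories to be polynomial in time \citep{tabaghi}. We use instead the fact that $f$ does not depend on time. Searching for a frame in which a flow is steady is an established idea in flow visualization \citep{gunther,hadwiger}, and Lemma~\ref{lem:identity} is an integrated form of the observed time derivative used there. \citet{nguyen} use autonomy to reduce a different ambiguity, which arises for unlabelled population snapshots. Our rank condition is the observability condition of \citet{kalman}, applied to a linear system built from $f$.

When positions are observed directly in a known frame, \citet{schotz} and \citet{schotzsiebel} obtained the exponent $\beta/(2\beta+2+d)$, together with limits imposed by the time step and by gaps between trajectories. \citet{yi} obtain rates involving $T^{-\beta}$ and $n^{-\beta/d}$ for noiseless trajectories. The constructions in our lower bound adapt those of \citet{schotzsiebel}. What is new in the statistical part is that such rates can be attained from graphs, with no position and no frame ever observed.

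Our contributions are as follows. Proposition~\ref{prop:any} extends the symmetric principle and shows why the coupling must be restricted. Theorem~\ref{thm:ident} is the exact identifiability principle, and Theorem~\ref{thm:stable} is its Lipschitz-stable version. Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the minimax rate. Table~\ref{tab:status} records the scope of each result.

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:model} introduces the model. Section~\ref{sec:gauge} treats identifiability and stability. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs an estimator that attains it. Section~\ref{sec:disc} lists what remains open.

\medskip\noindent\textbf{Notation.}
The matrix $X$ has rows $x_i^\top$, and $P=XX^\top$. We write $|\cdot|$ for Euclidean and Frobenius norms and $C^\alpha$ for H\"older spaces. The set $B_+^d$ is the part of the closed unit ball with nonnegative coordinates. A skew-symmetric matrix $\Gamma\in\so(d)$ is identified with the field $x\mapsto\Gamma x$. The action of $O(d)$ on vector fields and its derivative are
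\[
(Q\cdot f)(x)=Qf(Q^\top x),\qquad
(\cL_\Gamma f)(x)=\frac{d}{ds}\Big|_{s=0}(e^{s\Gamma}\cdot f)(x)=\Gamma f(x)-Df(x)\Gamma x .
\]
Positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed quantities $d,B,\cU,\beta,\Lambda$ introduced below.

\medskip\noindent\textbf{Standing assumptions.}
\begin{enumerate}
\item[\textbf{(S1)}] The dimension $d\ge2$ is fixed, and time runs over $[0,1]$.
\item[\textbf{(S2)}] The region of interest $B$ is a closed ball, with centre $x_B$ and radius $\delta_B>0$, in the interior of $B_+^d$.
\item[\textbf{(S3)}] The coupling space $\cU$ is a finite-dimensional, $O(d)$-invariant linear space of polynomial vector fields, with a fixed norm. The choice $\cU=\{0\}$ is allowed.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Result} & \textbf{Content} & \textbf{Scope}\\
\midrule
Proposition~\ref{prop:any} & One gauge for each drift & Arbitrary symmetric generators\\
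Theorem~\ref{thm:ident} & All admissible gauges & $C^1$ drifts; converse for analytic drifts\\
Proposition~\ref{prop:generic} & Genericity & Every coupling space\\
Theorem~\ref{thm:stable} & Lipschitz stability & $C^2$ drifts, $\cU\cap\so(d)=\{0\}$\\
Theorems~\ref{thm:lower}, \ref{thm:upper} & Minimax rate & (M1)--(M4), $\beta\ge2$, $\rho T\ge1$\\
\bottomrule
\end{tabular}
\caption{The results proved in this paper and their scope.}
\label{tab:status}
\end{table}

\section{Random Dot Product Graphs with drift and coupling}\label{sec:model}

\subsection{Latent motion and observed graphs}

The nodes move according to
\begin{equation}\label{eq:ode}
\dot x_i(t)=v_t(x_i(t)),\qquad v_t=f+u_t,
\end{equation}
where $f$ is a $C^1$ field on $\RR^d$ and $t\mapsto u_t\in\cU$ is continuous. At the times $t_k=k/T$, $1\le k\le T$, we observe symmetric adjacency matrices. Given the trajectories, their entries are independent for $i\le l$, with
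\begin{equation}\label{eq:obs}
A^{(k)}_{il}\sim\mathrm{Bernoulli}\bigl(\rho\,x_i(t_k)^\top x_l(t_k)\bigr).
\end{equation}
The sparsity $\rho\in(0,1]$ is known. The observation model of \citet{dr} is the case $\rho=1$. Our target is the total field $v$, since a fixed element of $\cU$ can be moved between $f$ and $u$.

\subsection{Families covered by the model}

Put $G=X^\top X/n$ and $\bar x=n^{-1}\sum_i x_i$.

\medskip\noindent\textbf{Polynomial and Laplacian dynamics.}
The equation $\dot X=\sum_k\alpha_k(P/n)^kX$ has $u_t(x)=\sum_k\alpha_kG(t)^kx$. The equation $\dot x_i=n^{-1}\sum_lP_{il}(x_l-x_i)$ has $u_t(x)=G(t)x-(\bar x^\top x)x$. Both couplings lie in
\[
\cU_0=\{x\mapsto G_0x-(w^\top x)x:\ G_0=G_0^\top,\ w\in\RR^d\},
\]
and they still do so after a drift is added to the equation.

\medskip\noindent\textbf{Message passing.}
If $\dot x_i=n^{-1}\sum_lP_{il}\,\phi(x_i,x_l)$ with $\phi$ polynomial in its first argument, we may take for $\cU$ all polynomial fields up to a suitable degree.

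\medskip
The intersection $\cU\cap\so(d)$ is either $\{0\}$, as for $\cU_0$, or all of $\so(d)$. Indeed, linear combinations of conjugates by diagonal sign matrices isolate an elementary skew matrix from any nonzero skew matrix. Permutations then produce all the others.

\section{The Gauge Obstruction}\label{sec:gauge}

\subsection{What a symmetric generator can decide}

A first attempt at extending the symmetric principle is to add a drift to an arbitrary symmetric generator. The gauge is then unique for each given drift, but the data say nothing about the drift.

\begin{proposition}[One Gauge for Each Drift]\label{prop:any}
Let $X(t)$ be a $C^1$ path of $n\times d$ matrices of rank $d$, and let $F$ be any locally Lipschitz vector field on $\RR^{n\times d}$. For each $S_0\in O(d)$ there is exactly one $C^1$ path $S$ in $O(d)$ starting at $S_0$ such that $Y=XS$ satisfies $\dot Y=F(Y)+N(t)Y$ for some symmetric $N(t)$.
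\end{proposition}

\begin{proof}
A matrix $Z$ equals $NY$ for a symmetric $N$ if and only if $Y^\top Z$ is symmetric. Necessity is immediate. For sufficiency, put $Y^+=(Y^\top Y)^{-1}Y^\top$ and take
$N=ZY^++(ZY^+)^\top-(Y^+)^\top Y^\top ZY^+$.

Write $\dot S=S\Gamma$ and $Z_0=F(Y)-\dot XS$, so that $\dot Y-F(Y)=Y\Gamma-Z_0$. The requirement becomes
\[
(Y^\top Y)\Gamma+\Gamma(Y^\top Y)=Y^\top Z_0-Z_0^\top Y .
\]
Since $Y^\top Y$ is positive definite, there is a unique skew solution $\Gamma$. It is continuous in $t$ and Lipschitz in $S$. The resulting differential equation on the compact group $O(d)$ has a unique solution on $[0,1]$.
\end{proof}

When $F=0$ and $X$ itself has a symmetric generator, the unique path is constant. This is Theorem~4 of \citet{dr}. The existence statement shows that an unrestricted symmetric generator can reconcile every drift with every path $P(t)$. Learning a drift therefore requires a restriction on the coupling, such as (S3).

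\subsection{A linear equation for the gauge velocity}

A \emph{gauge} is a $C^1$ path $R(t)\in O(d)$, acting by $x_i\mapsto Rx_i$. Its velocity is $\Omega=R^\top\dot R\in\so(d)$. Let $\tilde v_t=g+\tilde u_t$ be a competing law of the form~\eqref{eq:ode}, and define its \emph{residual}
\begin{equation}\label{eq:res}
r_t=\Omega(t)+v_t-R(t)^\top\cdot\tilde v_t .
\end{equation}
Then $\frac{d}{dt}(Rx_i)-\tilde v_t(Rx_i)=R\,r_t(x_i)$. Thus the rotated nodes obey the competing law exactly when the residual vanishes at the nodes. We write $\equiv$ for equality modulo $\cU$.

\begin{lemma}[Gauge Velocity Identity]\label{lem:identity}
Put $Z(t)=\int_0^t\Omega(s)\,ds$. For every gauge and every competing law,
\begin{equation}\label{eq:identity}
\Omega(t)-\Omega(0)+\cL_{Z(t)}f\ \equiv\ r_t-r_0+\int_0^t\cL_{\Omega(s)}r_s\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $g_t=R(t)^\top\cdot g$. Differentiating $R^\top g(Rx)$ gives $\partial_tg_t=-\cL_{\Omega(t)}g_t$. By~\eqref{eq:res} and (S3), $g_t\equiv\Omega(t)+f-r_t$. Each $\cL_\Gamma$ preserves $\cU$, and $\cL_\Gamma\Gamma=0$. Hence
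\[
\Omega(t)-\Omega(0)-r_t+r_0\equiv g_t-g_0\equiv-\int_0^t\cL_{\Omega(s)}(f-r_s)\,ds .
\]
The claim follows because $\cL_\Gamma f$ is linear in $\Gamma$.
\end{proof}

The left side of~\eqref{eq:identity} does not involve the competing drift $g$, and it is linear in $\Omega$. No smallness of the gauge was needed.

To use the identity, give fields on $B$ the inner product $\langle a,b\rangle=\int_Ba^\top b\,\chi\,dx$, where $\chi(x)=\delta_B^2-|x-x_B|^2$. Let $\|\cdot\|_\chi$ be its norm.

\begin{definition}[Observability of a Drift]
For $\Gamma\in\so(d)$, let $\cC\Gamma$ be the component of $\cL_\Gamma f$ orthogonal to $\cU+\so(d)$. If $\cU\cap\so(d)=\{0\}$, define the linear map $\cK:\so(d)\to\so(d)$ by $\cL_\Gamma f\equiv\cK\Gamma+\cC\Gamma$ on $B$, and set
\[
\cN(f)=\bigcap_{0\le k<d(d-1)/2}\ker(\cC\cK^k),\qquad
\gamma(f)=\min_{|\Gamma|=1}\ \max_{0\le t\le1}\Bigl\|\cC\int_0^te^{-s\cK}\Gamma\,ds\Bigr\|_\chi .
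\]
The \emph{rank condition} is $\cN(f)=\{0\}$.
\end{definition}

By the Cayley--Hamilton theorem, $\Gamma\in\cN(f)$ if and only if $\cC e^{-t\cK}\Gamma=0$ for all $t\in[0,1]$. The rank condition is therefore equivalent to $\gamma(f)>0$. The map $f\mapsto\gamma(f)$ is continuous on $C^1(B)$.

\subsection{The exact identifiability principle}

Let $\cF$ be an $O(d)$-invariant linear space of $C^1$ fields that contains $f$.

\begin{definition}[Admissible Gauges and Determining Nodes]
A gauge is \emph{admissible} if the curves $Rx_i$ all solve one equation of the form~\eqref{eq:ode} with drift in $\cF$. The nodes are \emph{determining} if, for a dense set of times $t$, each field in $\cF+\cU+\so(d)$ that vanishes at all $x_i(t)$ vanishes on $B$.
\end{definition}

An infinite population that is dense in $B$ at all times is determining for every $\cF$. Finitely many nodes suffice when $\cF+\cU+\so(d)$ consists of polynomials of degree at most $q$ and the trajectories are analytic in time. One needs only $\binom{d+q}{d}$ initial positions on which no nonzero polynomial of degree at most $q$ vanishes. The interpolation determinant is then analytic in $t$ and nonzero at $t=0$, so it has finitely many zeros.

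\begin{theorem}[Characterization of Admissible Gauges]\label{thm:ident}
Suppose the nodes are determining, and identify fields with their restrictions to $B$.
\begin{enumerate}
\item[(a)] If $\cU\cap\so(d)=\{0\}$, every admissible gauge satisfies
\[
\Omega(t)=e^{-t\cK}\Omega(0),\qquad \Omega(0)\in\cN(f)\cap(\cF+\cU).
\]
\item[(b)] If $\so(d)\subset\cU$, every admissible gauge satisfies $\Omega(t)\in\ker\cC$ for all $t$.
\end{enumerate}
If the fields in $\cF$ are real-analytic, then conversely every gauge with the stated property is admissible.

Consequently, $P(\cdot)$ determines the trajectories, and the field $v$ on $B$, up to one constant orthogonal matrix if $\cN(f)\cap(\cF+\cU)=\{0\}$ in case (a), or if $\ker\cC=\{0\}$ in case (b), provided the positions span $\RR^d$ at all times. For analytic $\cF$ these conditions are also necessary.
\end{theorem}

\begin{proof}
($\Rightarrow$) For an admissible gauge, $r_t\in\cF+\cU+\so(d)$ vanishes at the nodes. It vanishes on $B$ for a dense set of times, and hence for all times by continuity. The equation $r_0=0$ and Lemma~\ref{lem:identity} give
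\begin{equation}\label{eq:cond}
\Omega(0)\in\cF+\cU,\qquad \Omega(t)-\Omega(0)+\cL_{Z(t)}f\in\cU\quad\text{for all }t.
\end{equation}
In case (a), the second condition splits into $\dot Z+\cK Z=\Omega(0)$ and $\cC Z=0$. These say that $\Omega(t)=e^{-t\cK}\Omega(0)$ and $\Omega(0)\in\cN(f)$. In case (b), the first condition is automatic and the second says that $\cC Z=0$, or equivalently $\cC\Omega=0$. In both cases~\eqref{eq:cond} is equivalent to the stated property.

($\Leftarrow$) By analyticity,~\eqref{eq:cond} holds on all of $\RR^d$. Choose $f'\in\cF$ with $\Omega(0)\equiv f'$, and let $r$ be the residual of the law with $g=R(0)\cdot(f+f')$ and $\tilde u=0$. Then $r_0\in\cU$. Put $q_t=-\int_0^t\cL_{\Omega(s)}r_s\,ds$. By~\eqref{eq:identity} and~\eqref{eq:cond}, $r_t-q_t\in\cU$. Therefore
\[
\partial_t(R\cdot q_t)=R\cdot(\partial_tq_t+\cL_\Omega q_t)=-R\cdot\cL_\Omega(r_t-q_t)\in\cU .
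\]
Since $q_0=0$, we obtain $q_t\in\cU$ and then $r_t\in\cU$. Replacing $\tilde u=0$ by $\tilde u_t=R(t)\cdot r_t$ makes the residual zero, so $R$ is admissible.

Finally, two $C^1$ families of spanning positions with the same inner products differ by a unique gauge. If both solve equations in the model, this gauge is admissible. If it is constant, then $r=0$ gives $\tilde v_t=R\cdot v_t$ on $RB$. If the relevant subspace is nonzero and $\cF$ is analytic, solving $\dot R=R\Omega$ produces a nonconstant admissible gauge.
\end{proof}

The choice $\cF=\{0\}$, $\cU=\cU_0$ returns the conclusion of the symmetric principle for polynomial and Laplacian dynamics. When $\cF$ contains $\so(d)$, the criterion in case (a) is exactly the rank condition.

\begin{remark}
\textbf{Rigid rotations can be recovered.} In case (b) the coupling may include an arbitrary time-varying rigid rotation. Such a term contributes nothing to $\dot P$ \citep[Theorem~1]{dr}. It is nevertheless identified when $\ker\cC=\{0\}$, because it carries the nodes to places where the drift is different.
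\end{remark}

\subsection{Which drifts are identifiable}

\begin{proposition}[Genericity]\label{prop:generic}
Let $f_1$ be a smooth field whose support is a union of $d$ disjoint closed balls in the interior of $B$, with linearly independent centres.
\begin{enumerate}
\item[(a)] If $\cL_\Gamma f_1$ agrees with a polynomial field on a neighbourhood of this support, then $\Gamma=0$.
\item[(b)] For every $f$, the drift $f+sf_1$ has $\ker\cC=\{0\}$ for all but finitely many $s\in\RR$. In particular, this property is open and dense in $C^\alpha$ for every $\alpha\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The polynomial vanishes on an open set, so $\cL_\Gamma f_1=0$ everywhere. Thus $e^{s\Gamma}\cdot f_1=f_1$ for all $s$. By continuity in $s$, these rotations preserve each ball, and so fix each centre. Hence $\Gamma=0$.

(b) The map $\cC=\cC_f$ is linear in $f$, and $\cC_{f_1}$ is injective by (a). The Gram determinant of $\cC_f+s\cC_{f_1}$ is then a polynomial in $s$ with nonzero leading coefficient. Injectivity is an open condition.
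\end{proof}

\noindent\textbf{Example: the damped spiral.}
Let $d=3$, $\cU=\{0\}$ and $z=x-\mu$. Each community in the second experiment of \citet{dr} follows $f(x)=(a+b|z|^2)z+Jz$, with $b\ne0$, $J\in\so(3)$ and $J\mu\ne0$. Here
\[
\cL_\Gamma f=-(a+b|z|^2)\Gamma\mu-2b(z^\top\Gamma\mu)z+(\Gamma J-J\Gamma)z-J\Gamma\mu .
\]
Suppose this field lies in $\so(3)$. Its quadratic part forces $\Gamma\mu=0$, and its value at $x=0$ then forces $\Gamma J\mu=0$. A skew $3\times3$ matrix that kills two independent vectors is zero, so $\ker\cC=\{0\}$. Among cubic drifts, the exact inner products of twenty moving nodes in general position therefore determine this field without anchors.

\medskip\noindent\textbf{Example: the powers of $\cK$ matter.}
Let $d=3$, $\cU=\{0\}$ and $f(x)=w+Jx$, with $w\neq0$ and $J\in\so(3)$. Then $\cL_\Gamma f=\Gamma w+(\Gamma J-J\Gamma)x$, so $\ker\cC$ is the line $\{\Gamma:\Gamma w=0\}$. On this line $\cK\Gamma=\Gamma J-J\Gamma$, and $\cC\cK\Gamma=0$ if and only if $\Gamma Jw=0$. If $Jw\neq0$, this forces $\Gamma=0$. If $Jw=0$, then $J$ lies on the line and $\cK$ vanishes there. The rank condition thus holds exactly when $Jw\ne0$, although $\cC$ is never injective.

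\subsection{Stability}

From now on we assume $\cU\cap\so(d)=\{0\}$. For a gauge and a competing law, write
\[
E=\sup_{t\in[0,1],\,x\in B}|r_t(x)|.
\]

\begin{theorem}[Stable Identifiability]\label{thm:stable}
Suppose $\|f\|_{C^2(B)}\le\Lambda$ and $\gamma(f)\ge1/\Lambda$. For every gauge and every competing law, $\omega=\sup_t|\Omega(t)|$ satisfies
\[
\omega\le C(1+\omega)E .
\]
In particular, $E\le1/(2C)$ implies $\omega\le2CE$, with no prior bound on the gauge or on the competing law.
\end{theorem}

\begin{proof}
The field $\Gamma x$ is divergence free and $\chi$ vanishes on $\partial B$. For $\psi\in C^1(B)$, integration by parts gives
\[
\langle\cL_\Gamma r,\psi\rangle=\int_B(\Gamma r)^\top\psi\,\chi\,dx+\int_Br^\top D(\chi\psi)\,\Gamma x\,dx .
\]
Put $E'=(1+\omega)E$ and $\Delta=\dot Z+\cK Z-\Omega(0)\in\so(d)$. Pairing~\eqref{eq:identity} with any $\psi$ orthogonal to $\cU$ yields
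\[
|\langle\Delta(t)+\cC Z(t),\psi\rangle|\le CE'\|\psi\|_{C^1(B)} .
\]
First let $\psi$ be the component of $\Delta(t)$ orthogonal to $\cU$. It is orthogonal to $\cC Z(t)$. Its norms are comparable to $|\Delta(t)|$, because $\cU\cap\so(d)=\{0\}$. Hence $|\Delta(t)|\le CE'$, and variation of constants gives
\[
Z(t)=\int_0^te^{-s\cK}\Omega(0)\,ds+O(E'),\qquad \omega\le C|\Omega(0)|+CE' .
\]
Next let $\psi=\cC Z(t)$, whose $C^1$ norm is at most $C\omega$. Then $\|\cC Z(t)\|_\chi^2\le CE'\omega$. By the definition of $\gamma$, we get $\gamma(f)|\Omega(0)|\le C\sqrt{E'\omega}+CE'$. Thus $\omega\le C\sqrt{E'\omega}+CE'$, which implies $\omega\le CE'$.
\end{proof}

\section{Information-theoretic limits}\label{sec:lower}

\subsection{The statistical problem}

Fix $\beta\ge2$ and $\Lambda\ge1$. The initial positions are independent with an unknown density $p$. The coupling $u$ may depend on all of them, as it does for Laplacian dynamics. Let $\Theta$ be the class of models for which the following hold almost surely.
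\begin{enumerate}
\item[\textbf{(M1)}] $\|f\|_{C^\beta(\RR^d)}\le\Lambda$ and $\|u\|_{C^\beta([0,1];\,\cU)}\le\Lambda$.
\item[\textbf{(M2)}] At all times the nodes lie in the unit ball and have nonnegative inner products.
\item[\textbf{(M3)}] For each $t$ and each $x\in B$, the solution of $\dot x=v_s(x)$ that passes through $x$ at time $t$ lies in the unit ball on $[0,t]$ and starts at a point where $p\ge1/\Lambda$.
\item[\textbf{(M4)}] $\gamma(f)\ge1/\Lambda$.
\end{enumerate}
Condition (M3) keeps the region of interest populated. Condition (M4) is the rank condition in uniform form, and by Theorem~\ref{thm:ident} it cannot simply be dropped. Let $\mov\subset\Theta$ be the subclass in which $u$ is nonrandom and $|v_t(x)|\ge1/\Lambda$ on $[0,1]\times B$.

\begin{definition}[Accuracy]
An estimate $(\hat x_1,\dots,\hat x_n,\hat v)$ is \emph{$(\delta,\varepsilon)$-accurate} if a single $Q\in O(d)$ satisfies
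\[
\max_i\sup_t|Q\hat x_i(t)-x_i(t)|\le\delta,\qquad \sup_t\sup_{x\in B}|(Q\cdot\hat v_t)(x)-v_t(x)|\le\varepsilon .
\]
\end{definition}

The positions specify the frame in which the field is reported. The error we wish to minimize is $\varepsilon$.

All limits below are taken along an arbitrary sequence with $n,T\to\infty$ and $1/T\le\rho\le1$. Put $m=n\rho T$ and $\ell=\log(nm)$. Let $d_*=d$ for the class $\Theta$ and $d_*=d-1$ for $\mov$, and define
\begin{equation}\label{eq:rate}
h_*=\max\Bigl\{\Bigl(\frac{\ell}{nm}\Bigr)^{1/(2\beta+2+d)},\ \Bigl(\frac{\log n}{n}\Bigr)^{1/d_*},\ \frac1T\Bigr\}.
\end{equation}
The three terms come from edge noise, gaps between nodes, and gaps between snapshots.

\subsection{The lower bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\Lambda$ be sufficiently large in terms of $d,B,\cU,\beta$, and consider either class. There is $c>0$ such that, for all large $n$ and $T$, every estimator fails to be $(c,ch_*^\beta)$-accurate with probability at least $1/3$ under some model in the class. This holds even if $u=0$ and the true initial positions are revealed.
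\end{theorem}

\begin{proof}
\emph{The base model.} Write $x=(x^1,x')$, and let $\eone$ be the first coordinate vector. Let $B^-$ be the ball about $x_B$ of radius $\delta_B/2$, and let $\cZ=\{x:|x'-x_B'|\le\delta_B/4\}$. Take $f_1$ as in Proposition~\ref{prop:generic}, so that a compact neighbourhood $V$ of its support lies in $B^-\setminus\cZ$. Fix $a_0>0$ such that the closed $8a_0$-neighbourhood of $B$ lies in the interior of $B_+^d$. Let $p$ be uniform on the $4a_0$-neighbourhood, and scale $f_1$ so that $|f_1|\le a_0/2$.

Set $f_0=a\eone+f_1$, with $a\in\{0,a_0\}$. Since $\cL_\Gamma f_0=a\Gamma\eone+\cL_\Gamma f_1$, Proposition~\ref{prop:generic}(a) shows that $\gamma(f_0)>0$ and that $\Gamma\mapsto\cL_\Gamma f_0|_V$ is injective.

Each alternative below equals $f_0$ outside $\cZ$ and is parallel to $\eone$ inside $\cZ$. It is within $Cc_1$ of $f_0$ in $C^\beta$, where $c_1$ is a small constant. For large $\Lambda$ it therefore belongs to $\Theta$, and to $\mov$ if $a=a_0$. No node enters or leaves $\cZ$, and all inner products stay in a fixed compact subinterval of $(0,1)$.

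\emph{Reduction to testing.} With probability tending to one, $X(0)^\top X(0)\succeq cnI$. On this event, suppose that one estimate is $(\delta,\varepsilon)$-accurate for two alternatives $f,f'$ with the same initial positions, using matrices $Q,Q'$. Then $Q_1=Q'Q^\top$ moves each $x_i(0)$ by at most $2\delta$, so $|Q_1-I|\le C\delta$. For a small constant $\delta$ we have $Q_1^\top B^-\subset B$ and $Q_1^\top V\cap\cZ=\emptyset$. The first fact gives $|Q_1\cdot f-f'|\le2\varepsilon$ on $B^-$. The second then gives $|Q_1\cdot f_0-f_0|\le2\varepsilon$ on $V$.

Write $Q_1=e^\Gamma$ with $\Gamma$ small. Since $Q_1\cdot f_0-f_0=\cL_\Gamma f_0+O(|\Gamma|^2)$ on $V$, injectivity yields $|\Gamma|\le C\varepsilon$. Hence $|f-f'|\le C\varepsilon$ on $B^-$.

Consider now a finite family of alternatives separated by more than $C\varepsilon$ in $L^\infty(B^-)$. An estimator that is accurate with probability at least $2/3$ under each of them identifies the true one with probability at least $2/3-o(1)$. For each term $h$ in~\eqref{eq:rate}, we give a family with separation of order $h^\beta$ in which every test has average success probability at most $1/2+o(1)$.

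\emph{Edge noise.} Take $a=a_0$. For a scalar function $\vartheta$ supported in $\cZ$, let $f_\vartheta=f_1+a(1+\partial_1\vartheta)^{-1}\eone$. Along a trajectory in $\cZ$, the quantity $x^1+\vartheta(x)$ increases at rate $a$. Hence
\begin{equation}\label{eq:shift}
x(t)=x(0)+at\,\eone+\bigl(\vartheta(x(0))-\vartheta(x(t))\bigr)\eone .
\end{equation}
Let $h$ be the first term of~\eqref{eq:rate}, and let $\psi\neq0$ be a smooth scalar function supported in the open unit ball. Choose $L\asymp h^{-d}$ disjoint balls of radius $h$ in $B^-\cap\cZ$, with centres $z_k$. Put $\vartheta_k=c_1h^{\beta+1}\psi((x-z_k)/h)$. The corresponding fields are separated by a constant times $c_1h^\beta$.

The density of $x_i(t)$ is bounded, so by~\eqref{eq:shift} its mean squared displacement from the base trajectory is at most $Cc_1^2h^{2\beta+2+d}$. The Kullback--Leibler divergence between $\mathrm{Bernoulli}(\rho q)$ and $\mathrm{Bernoulli}(\rho q')$ is at most $C\rho(q-q')^2$ in our range of $q,q'$. The joint law of the initial positions and the graphs therefore has divergence at most
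$Cc_1^2nm\,h^{2\beta+2+d}=Cc_1^2\ell$
from the base model. By Fano's inequality \citep{tsybakov}, the average success probability is at most $(Cc_1^2\ell+\log2)/\log L$. Since $\log L\ge c\ell$, this is below $1/2$ for small $c_1$.

\emph{Gaps between snapshots.} Keep $a=a_0$. Let $\vartheta=c_1T^{-\beta-1}\sin(2\pi Tx^1/a)\psi_0(x')$, where $\psi_0$ is a smooth cutoff supported in the cross-section of $\cZ$ with $\psi_0(x_B')=1$. The map $x^1\mapsto x^1+\vartheta(x)$ is strictly increasing and commutes with translation by $a/T$. Thus $x(t_k)=x(0)+at_k\eone$ in $\cZ$. The fields $f_\vartheta$ and $f_0$ give the same distribution of data, and are separated by a constant times $T^{-\beta}$.

\emph{Gaps between nodes.} Let $h=c_1(\log n/n)^{1/d_*}$. For signs $\sigma_k=\pm1$, consider
\[
f_0+c_1h^\beta\sum_{k=1}^L\sigma_k\,\psi((x-z_k)/h)\,\eone ,
\]
with $L\asymp h^{-d_*}$ balls $\{|x-z_k|\le h\}$ in $B^-\cap\cZ$. For $\Theta$, take $a=0$ and let $D_k$ be the $k$th ball. For $\mov$, take $a=a_0$ and let $D_k$ be the tube $\{|x'-z_k'|\le h\}$. In both cases choose the $D_k$ disjoint. A node that starts outside $D_k$ never enters it.

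For small $c_1$, each $D_k$ has probability at most $(\log n)/(2n)$ under $p$. The expected number of empty regions is then at least $Ln^{-2/3}\to\infty$. Emptiness indicators of disjoint regions are negatively correlated. By Chebyshev's inequality, some region is empty with probability tending to one. Given the initial positions, the sign attached to an empty region has no effect on the data. The average success probability is thus at most $1/2+o(1)$.
\end{proof}

In these families the entire trajectories of the nodes outside $\cZ$ are known, so those nodes could serve as anchors. The lower bound therefore owes nothing to gauge freedom.

\section{The Constructive Problem: Recovery at the Optimal Rate}\label{sec:upper}

\begin{theorem}[Optimal Recovery without Anchors]\label{thm:upper}
For each of the classes $\Theta$ and $\mov$, there is an estimator that is $(Ch_*,Ch_*^\beta)$-accurate with probability tending to one, uniformly over the class. It uses only the graphs, $\rho$, and the fixed quantities that define the class.
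\end{theorem}

The theorem allows $n\rho\to0$, in which case most nodes are isolated in a typical snapshot.

Throughout this section, $K$ is a large constant and $h\in[Kh_*,2Kh_*]$ is the reciprocal of an integer. Put $s_j=(j-\frac12)h$ for $1\le j\le1/h$. For large $n$,
\begin{equation}\label{eq:scales}
\frac{\ell}{nm}\le h^{2\beta+2+d},\qquad \frac\ell m\le h^{\beta+1.9},\qquad nh^{d_*}\ge K\log n,\qquad Th\ge K .
\end{equation}
Only the second inequality needs an argument. Let $h_1$ be the first term of~\eqref{eq:rate}. Since $m\ge n$ and $d\ge2$, we have
$\ell/m\le\ell/\sqrt{nm}=\sqrt\ell\,h_1^{\beta+1+d/2}\le h_1^{\beta+1.9}$.

\subsection{Crossing trajectories in place of anchors}

Two nodes that visit the same place at different times feel the same drift. Comparing them gives information about the gauge at those two times. \citet{dr} suggests comparing velocities at revisited states as a diagnostic. We apply that idea to pairs of different nodes, for which such visits are plentiful.

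A \emph{matching} is a set of pairs $(i,i')$ whose first entries are distinct and whose second entries are distinct.

\begin{lemma}[Coverage]\label{lem:cover}
There is $\lambda>0$ with the following property when $K$ is large enough. For each fixed small $\eta>0$ there is $c_\eta>0$ such that, with $k_0=\lceil c_\eta nh^{d-1}\rceil$, the following hold with probability tending to one, uniformly over the class.
\begin{enumerate}
\item[(C0)] $X(t)^\top X(t)\succeq\lambda nI$ for all $t$.
\item[(C1)] Each ball of radius $h$ in $B$ contains $x_i(s_j)$ for at least $k_0$ pairs $(i,j)$.
\item[(C2)] For each ball of radius $\eta$ in $B$ and all $j\ne j'$, there is a matching of size $k_0$ for which $x_i(s_j)$ lies in that ball and $|x_i(s_j)-x_{i'}(s_{j'})|\le h$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

We use the classical interpolation inequality on a fixed convex body: for $\alpha>1$,
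\begin{equation}\label{eq:interp}
\|DF\|_\infty\le C\|F\|_\infty^{1-1/\alpha}\|F\|_{C^\alpha}^{1/\alpha}.
\end{equation}
It follows by optimizing over $s$ in $s\|DF\|_\infty\le C(\|F\|_\infty+s^\alpha\|F\|_{C^\alpha})$. That bound comes from Taylor's formula on a copy of the body scaled by $s\le1$, and the equivalence of norms on polynomials.

\begin{proposition}[Two Families of Averages Control the Residual]\label{prop:sample}
Let $(f,u)$ and $(g,\tilde u)$ satisfy (M1), let $f$ satisfy (M4), and let $\|R\|_{C^{\beta+1}}\le C_R$. There are $\eta\in(0,\delta_B/10)$ and $C$, depending also on $C_R$, with the following property. Suppose that for every $x\in B$:
\begin{enumerate}
\item[(T1)] some average of values $r_{s_j}(z)$, over pairs $(j,z)$ with $z\in B$ and $|z-x|\le10h$, has norm at most $\tau$;
\item[(T2)] for all $j\ne j'$, some average of differences $r_{s_j}(z)-r_{s_{j'}}(z')$, over $z,z'\in B$ with $|z-x|\le10\eta$ and $|z-z'|\le10h$, has norm at most $\tau$.
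\end{enumerate}
Then $E+\sup_t|\Omega(t)|\le C(\tau+h^\beta)$.
\end{proposition}

\begin{proof}
The residual is bounded in $C^\beta([0,1]\times B)$. By~\eqref{eq:interp}, its Lipschitz constant $L_r$ in $(t,x)$ is at most $CE^{1-1/\beta}$.

Differences between two times have a better Lipschitz constant. Theorem~\ref{thm:stable} gives $\sup|\Omega|\le CE$, and so $|R(t)-R(s)|\le CE$. Since $g$ is bounded in $C^2$, the fields $g_t=R(t)^\top\cdot g$ satisfy $\|g_t-g_s\|_{C^1(B)}\le CE$. The field $r_t-r_s+g_t-g_s$ lies in the finite-dimensional space $\cU+\so(d)$ and is at most $CE$ on $B$. Its $C^1(B)$ norm is therefore at most $CE$ as well. Hence $r_t-r_s$ is $C_0E$-Lipschitz on $B$, with $C_0$ independent of $\eta$.

Moving all the points in (T2) to $x$, first $z'$ to $z$ and then $z$ to $x$, gives
\[
|r_{s_j}(x)-r_{s_{j'}}(x)|\le\tau+10hL_r+10\eta C_0E .
\]
By (T1), some convex combination of the vectors $r_{s_{j'}}(x)$ has norm at most $\tau+10hL_r$. Every time is within $h$ of some $s_j$, so
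\[
E\le2\tau+21hL_r+10\eta C_0E .
\]
Choose $\eta\le1/(20C_0)$. Then $E\le4\tau+ChE^{1-1/\beta}$, so either $E\le8\tau$ or $E\le(2Ch)^\beta$.
\end{proof}

\subsection{The estimator}

Split the snapshots into classes $0$, $1$ and $2$ according to $k$ modulo $3$. By (M1) and (M2), the trajectories have $C^{\beta+1}$ norm at most a constant $C_W$. The constants $J_0$, $C_H$, $\eta$ and $C_*$ below are fixed in that order in the proof.

\medskip\noindent\textbf{Step 1: linear measurements.}
Divide $[0,1]$ into $J_0$ equal intervals. For each interval $J$, with midpoint $t_J$, let $\bar A_J$ be the average of $A^{(k)}/\rho$ over its class-$0$ snapshots. Choose a path $W(t)\in\RR^{n\times d}$, with rows $w_l(t)^\top$ of $C^{\beta+1}$ norm at most $C_W$, such that
\[
n^{-2}W(t_J)^\top\bar A_JW(t_J)\succeq\tfrac34\lambda^2I\quad\text{for every }J .
\]
Put $M=W^\top X/n$ and $y_i=Mx_i$. These are unknown. However, for $k$ in class $1$ or $2$, the observable vector
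$Y_{ik}=(n\rho)^{-1}\sum_lA^{(k)}_{il}w_l(t_k)$
has conditional mean exactly $y_i(t_k)$.

\medskip\noindent\textbf{Step 2: smoothing and candidates.}
Given $b\in[h,1]$, choose an interval $I_j\subset[0,1]$ of length $b$ containing $s_j$. For $b=h$, use the disjoint intervals $((j-1)h,jh]$. Given a class of snapshots, fit a polynomial of degree $\lfloor\beta\rfloor+1$ by least squares to the $Y_{ik}$ of that class with $t_k\in I_j$. Denote its value and derivative at $s_j$ by $\hat y_{ij}$ and $\hat y'_{ij}$.

Using class $1$ and $b=h$, set $\hat\Sigma_j=n^{-1}\sum_i\hat y_{ij}w_i(s_j)^\top$. A \emph{candidate} is a triple $\theta=(H,g,\tilde u)$ in which $(g,\tilde u)$ satisfies (M1), $H$ is a path of $d\times d$ matrices with $\|H\|_{C^{\beta+1}}\le C_H$, and
\begin{equation}\label{eq:norm}
|H(s_j)\hat\Sigma_jH(s_j)^\top-I|\le C_*h^{\beta+1}\quad\text{for all }j .
\end{equation}
With $\tilde v_t=g+\tilde u_t$, its empirical residuals are
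\[
\hat r_{ij}(\theta)=\dot H(s_j)\hat y_{ij}+H(s_j)\hat y'_{ij}-\tilde v_{s_j}\bigl(H(s_j)\hat y_{ij}\bigr).
\]

\noindent\textbf{Step 3: locating the crossings.}
Compute $\hat y,\hat y'$ from class $1$ with $b=h^{0.55}$. Choose a candidate with $\max_{i,j}|\hat r_{ij}|\le C_*h^{1.1}$, and put $z_{ij}=H(s_j)\hat y_{ij}$. Fix an $h$-net of the unit ball with $O(h^{-d})$ points, and a finite $\eta$-net. Select the following blocks whenever they exist.
\begin{itemize}
\item For each point $q$ of the $h$-net, one \emph{local block}: $k_0$ pairs $(i,j)$ with $|z_{ij}-q|\le3h$.
\item For each point $q$ of the $\eta$-net and each $j\ne j'$, one \emph{crossing block}: a matching of size $k_0$ with $|z_{ij}-q|\le3\eta$ and $|z_{ij}-z_{i'j'}|\le2h$.
\end{itemize}
The \emph{statistic} of a local block is the average of $\hat r_{ij}$ over it. That of a crossing block is the average of $\hat r_{ij}-\hat r_{i'j'}$.

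\medskip\noindent\textbf{Step 4: the final fit.}
Recompute $\hat y,\hat y'$ from class $2$ with $b=h$. Choose a candidate for which $\max_{i,j}|\hat r_{ij}|\le h^{1/3}$ and every block statistic has norm at most $C_*h^\beta$. Output $\hat v=\tilde v$, and $\hat x_i(t)=H(s_j)\hat y_{ij}$, where $s_j$ is a grid time nearest to $t$.

\medskip
If a required choice of $W$ or of a candidate is impossible, output zero. The constraints are continuous for $C^1$ convergence on compact sets, in which the H\"older balls are separable. The true values will satisfy the data-dependent constraints strictly. Taking the first feasible term of a fixed dense sequence therefore makes each choice measurable.

\subsection{Proof of Theorem~\ref{thm:upper}}

Condition on trajectories that satisfy Lemma~\ref{lem:cover}. All bounds below hold with probability tending to one, uniformly in these trajectories. We use Bernstein's inequality \citep{blm}: a sum of independent centred variables, each bounded by $a$ and with total variance at most $V$, exceeds $\sqrt{2Vs}+as$ in absolute value with probability at most $2e^{-s}$.

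\medskip\noindent\textbf{The measurements are well conditioned.}
For $a,a'\in\{\pm1\}^n$, the variable $a^\top(\bar A_J-\EE\bar A_J)a'$ has summands bounded by $C/(\rho T)\le C$ and variance at most $Cn^2/(\rho T)\le Cn^2$. It exceeds $n^{7/4}$ in absolute value with probability at most $2\exp(-cn^{3/2})$. A union bound covers all $4^n$ pairs, and convexity extends the bound to $a,a'\in[-1,1]^n$. Hence, simultaneously for all paths $W$ obeying the bound $C_W$ and all $t\in J$,
\[
\bigl|n^{-2}W(t_J)^\top\bar A_JW(t_J)-M(t)M(t)^\top\bigr|\le C/J_0+o(1),
\]
with $C$ independent of $J_0$. Choose $J_0$ to make this at most $\lambda^2/8$. By (C0), $W=X$ is feasible in Step~1. Every feasible $W$ has $MM^\top\succeq\lambda^2I/2$ at all times. Thus $M$, $M^{-1}$ and all $y_i$ are bounded in $C^{\beta+1}$. Let $C_H$ be such a bound for $M^{-1}$, and set $\theta_*=(M^{-1},f,u)$. From now on we also condition on class $0$.

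\medskip\noindent\textbf{Noise bounds.}
For $\nu\in\{0,1\}$, write $\hat y^{(\nu)}_{ij}=\sum_k\kappa^{(\nu)}_{jk}Y_{ik}$. After $I_j$ is rescaled to $[0,1]$, the normalized least-squares Gram matrix is within $O(1/K)$ of a fixed Hilbert matrix. So $|\kappa^{(\nu)}_{jk}|\le C/(Tb^{1+\nu})$. The weights reproduce polynomials, and Taylor's formula gives
\[
\hat y^{(\nu)}_{ij}=y_i^{(\nu)}(s_j)+\xi^{(\nu)}_{ij}+O(b^{\beta+1-\nu}),
\]
where $\xi^{(\nu)}_{ij}$ is a centred linear function of the edge variables.

Let $\mathcal I$ be a fixed set of pairs $(i,j)$, which is a single pair unless $b=h$. Let $D_{ij}$ be fixed bounded matrices. The sum $\sum_{\mathcal I}D_{ij}\xi^{(\nu)}_{ij}$ involves at most $C|\mathcal I|nTb$ edge variables, each of variance at most $\rho$. Each variable occurs at most twice, with coefficient at most $C/(mb^{1+\nu})$. Since $\ell\le mb$, Bernstein's inequality gives
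\begin{equation}\label{eq:noise}
\Bigl|\frac1{|\mathcal I|}\sum_{\mathcal I}D_{ij}\xi^{(\nu)}_{ij}\Bigr|\le Cb^{-\nu}\sqrt{\frac{\ell}{mb|\mathcal I|}}
\end{equation}
except with probability $(nm)^{-10}$. We apply this bound $O((nm)^2)$ times.

First, $n^{-1}\sum_iy_iw_i^\top=MM^\top$. Applying~\eqref{eq:noise} to each column, with $|\mathcal I|=n$, and using~\eqref{eq:scales} gives
\begin{equation}\label{eq:sigma}
|\hat\Sigma_j-M(s_j)M(s_j)^\top|\le Ch^{\beta+1}.
\end{equation}
So $\theta_*$ is a candidate when $C_*$ is large.

Next put $\check x_{ij}=M(s_j)^{-1}\hat y_{ij}$. The residual $\hat r_{ij}(\theta_*)$ vanishes if $\hat y_{ij},\hat y'_{ij}$ are replaced by $y_i(s_j),\dot y_i(s_j)$. For single pairs,~\eqref{eq:scales}, \eqref{eq:noise} and $\beta\ge2$ therefore give
\begin{align}
|\check x_{ij}-x_i(s_j)|+|\hat r_{ij}(\theta_*)|&\le Ch^{1.1} &&\text{in Step 3},\label{eq:pilotnoise}\\
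|\check x_{ij}-x_i(s_j)|\le Ch^{1.45},\qquad|\hat r_{ij}(\theta_*)|&\le Ch^{0.45} &&\text{in Step 4}.\label{eq:finalnoise}
\end{align}
In Step~4 we also have $|\xi^{(0)}_{ij}|^2\le C\ell/(mh)\le Ch^\beta$. A second-order expansion of $v$ then gives
\[
\hat r_{ij}(\theta_*)=D_{ij}\xi^{(0)}_{ij}+M(s_j)^{-1}\xi^{(1)}_{ij}+O(h^\beta),
\]
with bounded matrices $D_{ij}$. Neither these matrices nor the blocks depend on class $2$. Conditionally on class $1$, apply~\eqref{eq:noise} to each local block and to each side of each crossing block. Every block statistic of $\theta_*$ is then at most
\begin{equation}\label{eq:blocknoise}
Ch^\beta+C\sqrt{\frac{\ell}{mh^3k_0}}\le Ch^\beta+C\sqrt{\frac{\ell}{nm\,h^{d+2}}}\le Ch^\beta .
\end{equation}
None of these constants depends on $C_*$. For large $C_*$, the candidate $\theta_*$ is thus strictly feasible in Steps~3 and~4. The rest of the proof is deterministic.

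\medskip\noindent\textbf{Every candidate defines a gauge.}
Given a candidate, put $\tilde R=HM$ and $F=\tilde R\tilde R^\top-I$. Both are bounded in $C^{\beta+1}$. By~\eqref{eq:norm} and~\eqref{eq:sigma}, $|F(s_j)|\le Ch^{\beta+1}$. Inequality~\eqref{eq:interp} gives
$\|F\|_\infty\le Ch^{\beta+1}+Ch\|F\|_\infty^{\beta/(\beta+1)}$.
Hence $\|F\|_\infty\le Ch^{\beta+1}$ and $\|\dot F\|_\infty\le Ch^\beta$.

It follows that $R=(I+F)^{-1/2}\tilde R$ is orthogonal and $\|R-\tilde R\|_{C^1}\le Ch^\beta$. Once $\|F\|_\infty\le1/2$, we also have $\|R\|_{C^{\beta+1}}\le C_R$, with $C_R$ independent of $C_*$. This $C_R$ fixes $\eta$ in Proposition~\ref{prop:sample}.

Let $r$ be the residual~\eqref{eq:res} of this gauge and the candidate's law. Substituting $H=\tilde RM^{-1}$ gives the exact identity, at time $s_j$,
\[
\hat r_{ij}(\theta)=\tilde R\,\hat r_{ij}(\theta_*)+\dot{\tilde R}\,\check x_{ij}+\tilde R\,v_{s_j}(\check x_{ij})-\tilde v_{s_j}(\tilde R\check x_{ij}).
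\]
The vectors $\check x_{ij}$ and $\hat r_{ij}(\theta_*)$ are bounded. Replacing $\tilde R$ by $R$ therefore yields, uniformly over candidates,
\begin{equation}\label{eq:key}
R(s_j)^\top\hat r_{ij}(\theta)=\hat r_{ij}(\theta_*)+r_{s_j}(\check x_{ij})+O(h^\beta).
\end{equation}
This identity is the reason that noise had to be controlled only at $\theta_*$.

\medskip\noindent\textbf{Step 3 locates the nodes to within $o(h)$.}
For the candidate chosen in Step~3,~\eqref{eq:pilotnoise} and~\eqref{eq:key} give $|r_{s_j}(x_i(s_j))|\le Ch^{1.1}$ for all $i,j$. Here we used that $r$ is uniformly Lipschitz on the ball of radius $2$. By (C1) and (C2), conditions (T1) and (T2) hold with one-term averages and $\tau=Ch^{1.1}$. Proposition~\ref{prop:sample} shows that the gauge stays within $Ch^{1.1}$ of its initial value, which we call $R_0$. Thus
\begin{equation}\label{eq:pilot}
z_{ij}=R_0x_i(s_j)+O(h^{1.1}).
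\end{equation}

\noindent\textbf{Step 4 attains the rate.}
From here on, $\theta,R,r,E$ and $\check x$ refer to Step~4. By~\eqref{eq:finalnoise} and~\eqref{eq:pilot}, $z_{ij}=R_0\check x_{ij}+o(h)$.

Fix $x\in B$. Choose $x^\circ$ within $5h$ of $x$ such that the ball of radius $5h$ about $x^\circ$ lies in $B$. Choose a point $q$ of the $h$-net within $h$ of $R_0x^\circ$. By (C1) and~\eqref{eq:pilot}, at least $k_0$ of the $z_{ij}$ lie within $3h$ of $q$, so a local block was selected there. Its points $\check x_{ij}$ lie within $4h+o(h)$ of $x^\circ$. They are therefore in $B$ and within $10h$ of $x$.

Repeat this argument with $\eta$ in place of $h$ and (C2) in place of (C1). For all $j\ne j'$, it gives a selected crossing block whose points lie in $B$ and satisfy $|\check x_{ij}-x|\le10\eta$ and $|\check x_{ij}-\check x_{i'j'}|\le3h$.

Theorem~\ref{thm:stable} gives $|R(s_j)-R(0)|\le CE$. Since $|\hat r_{ij}(\theta)|\le h^{1/3}$, identity~\eqref{eq:key} becomes
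\[
r_{s_j}(\check x_{ij})=R(0)^\top\hat r_{ij}(\theta)-\hat r_{ij}(\theta_*)+O(h^\beta+h^{1/3}E).
\]
Average this over the blocks just found. The statistics of $\theta$ are $O(h^\beta)$ by construction, and those of $\theta_*$ are $O(h^\beta)$ by~\eqref{eq:blocknoise}. So (T1) and (T2) hold with $\tau=C(h^\beta+h^{1/3}E)$. Since $h\to0$, Proposition~\ref{prop:sample} yields
\[
E+\sup_t|\Omega(t)|\le Ch^\beta .
\]
Put $Q=R(0)^\top$. On $B$ we obtain
\[
Q\cdot\hat v_t=R(t)^\top\cdot\tilde v_t+O(h^\beta)=v_t+\Omega(t)-r_t+O(h^\beta)=v_t+O(h^\beta).
\]
Also $Q\hat x_i(t)=Q\tilde R(s_j)\check x_{ij}=x_i(t)+O(h)$. This proves the theorem. \qed

\begin{remark}
\textbf{Pure polynomial and Laplacian dynamics.} The drift $f=0$ fails (M4). If the drift is known to vanish, however, Theorem~\ref{thm:upper} holds without (M4) once candidates are restricted to $g=0$. In that case $r_t\equiv\Omega(t)$, so $|\Omega(t)|\le CE$ directly, and this is the only consequence of (M4) that the proof uses. We do not claim that the rate is optimal for that smaller class.
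\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

The symmetric principle fixes the gauge by requiring the angular momentum to vanish. Theorem~\ref{thm:ident} fixes it through a drift that persists over time, so the angular momentum can be estimated like any other feature of the motion. The same linear system governs exact identifiability, stability and recovery from graphs. Under the uniform rank condition, the unknown gauge costs at most a constant factor in the minimax error. This remains true with a Laplacian coupling, for which \citet{dr} finds nontrivial holonomy, since our estimator never transports a frame horizontally.

Several questions remain open.
\begin{enumerate}
\item \emph{Computation and adaptation.} The estimator solves nonconvex feasibility problems and uses $\beta$ and $\Lambda$. We have not shown that an efficient or adaptive procedure attains the rate.
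\item \emph{Sparser graphs.} When $\rho T\ll1$, the squared error in the positions can exceed $h_*^\beta$, and our argument would need a bias correction.
\item \emph{Rotating couplings.} Theorem~\ref{thm:ident}(b) gives identifiability when $\so(d)\subset\cU$, but we have not determined the rate in that case.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Athreya et~al.(2018)]{athreya}
A.~Athreya et al. Statistical inference on random dot product graphs: a survey. \emph{Journal of Machine Learning Research}, 18(226), 2018.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Dalla~Riva(2026)]{dr}
G.~V. Dalla Riva. Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703, 2026.

\bibitem[G\"unther et~al.(2017)]{gunther}
T.~G\"unther, M.~Gross and H.~Theisel. Generic objective vortices for flow visualization. \emph{ACM Transactions on Graphics}, 36(4), 2017.

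\bibitem[Hadwiger et~al.(2019)]{hadwiger}
M.~Hadwiger, M.~Mlejnek, T.~Theu{\ss}l and P.~Rautek. Time-dependent flow seen through approximate observer Killing fields. \emph{IEEE Transactions on Visualization and Computer Graphics}, 25(1), 2019.

\bibitem[Jian et~al.(2026)]{jian}
J.~Jian, J.~Cao and O.~G. Ward. Dynamic latent space modeling of inhomogeneous Poisson network processes with applications to international relations. arXiv:2609.08813, 2026.

\bibitem[Kalman(1963)]{kalman}
R.~E. Kalman. Mathematical description of linear dynamical systems. \emph{SIAM Journal on Control}, 1(2), 1963.

\bibitem[Nguyen and Malysheva(2026)]{nguyen}
N.~D. Nguyen and V.~Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

\bibitem[Sch\"otz(2024)]{schotz}
C.~Sch\"otz. Nonparametric estimation of ordinary differential equations: snake and stubble. arXiv:2407.14989, 2024.

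\bibitem[Sch\"otz and Siebel(2024)]{schotzsiebel}
C.~Sch\"otz and M.~Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993, 2024.

\bibitem[Tabaghi et~al.(2018)]{tabaghi}
P.~Tabaghi, I.~Dokmani\'c and M.~Vetterli. Kinetic Euclidean distance matrices. arXiv:1811.03193, 2018.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yi et~al.(2026)]{yi}
S.~Yi, S.~Balakrishnan and G.~Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

\bibitem[Young and Scheinerman(2007)]{young}
S.~J. Young and E.~R. Scheinerman. Random dot product graph models for social networks. In \emph{Algorithms and Models for the Web-Graph}. Springer, 2007.

\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app}

\textbf{Proof of Lemma~\ref{lem:cover} (Coverage).}
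We use the Chernoff bound in the following form. A sum of independent variables with values in $[0,C]$ and total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/(8C)}$.

For (C0), fix $d$ balls in $B$ with linearly independent centres. Take them so small that, for each unit vector $w$, we have $|w^\top x|\ge c$ throughout one of them. It suffices to show that each of these balls holds at least $cn$ nodes at all times.

\emph{The class $\Theta$.} Consider a ball of radius $h/2$ in $B$ and a time $t$. By (M3) and Gr\"onwall's inequality, its preimage under the flow up to time $t$ contains a ball of radius $ch$. By (M3) again, this smaller ball lies in the unit ball and $p\ge1/\Lambda$ on it. It contains a cube from a fixed grid of mesh $c'h$.

There are $O(h^{-d})=O(n)$ grid cubes in the unit ball. Since $nh^d\ge K\log n$, the Chernoff bound shows that, for large $K$, every such cube on which $p\ge1/\Lambda$ holds at least $cnh^d$ initial positions, with probability tending to one. This event does not involve $u$. On it, every ball of radius $h/2$ in $B$ holds at least $cnh^d$ nodes at every time, however $u$ depends on the initial positions.

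Packing such balls into a fixed ball gives (C0), and summing over the $1/h$ grid times gives (C1). For (C2), pack a constant times $(\eta/h)^d$ disjoint balls of radius $h/2$ into the given ball. Within each, match nodes present at time $s_j$ to nodes present at time $s_{j'}$. This produces a matching of size at least $c\eta^dn$.

\emph{The class $\mov$.} Now the trajectories are independent and identically distributed. By (M3) and the bound on the Jacobian of the flow, $x_i(t)$ has density at least $c$ on $B$. For (C0), apply the Chernoff bound on a fixed fine grid of times to the $d$ balls with their radii halved, and use the upper bound on the speed.

For (C1), fix $O(h^{-d})=O(n^2)$ balls of radius $h/2$ in $B$ such that each ball of radius $h$ in $B$ contains one of them. Let $U$ be one of these balls. Accelerations are bounded, and speeds in $B$ are at least $1/\Lambda$. If $x_i(s_j)\in U$, then
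\[
|x_i(t)-x_i(s_j)|\ge|t-s_j|/(2\Lambda)\quad\text{for }|t-s_j|\le c .
\]
Each node therefore lies in $U$ at no more than $C$ grid times. The expected total number of visits is at least $cnh^{d-1}\ge cK\log n$. The Chernoff bound and a union bound prove (C1) for large $K$.

For (C2), it suffices to treat a fixed finite family of balls of radius $\eta/2$ in $B$. In the rest of the proof, constants may depend on $\eta$. Each of these balls contains at least $ch^{-d}$ disjoint cubes of diameter $h$. Extend the nodes to an infinite independent sequence, and take two consecutive groups with independent $\mathrm{Poisson}(n/4)$ sizes. With probability tending to one, both groups lie among the first $n$ nodes.

Fix $j\ne j'$. In each cube, count the first group at time $s_j$ and the second at time $s_{j'}$. All these counts are independent Poisson variables with means at least $\mu=cnh^d$. Call a cube \emph{good} if both of its counts are at least $\lceil\mu/2\rceil$. By the Paley--Zygmund inequality, this has probability at least $c\min(1,\mu)^2$. So there are at least $c\min(h^{-d},n^2h^d)$ good cubes, except with probability
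\[
\exp\{-c\min(h^{-d},n^2h^d)\}.
\]
We have $n^2h^d\ge(nh^{d-1})^2\ge\log^2n$ and $h^{-2}\le n^2$. The sum of these probabilities over the at most $h^{-2}$ pairs $(j,j')$ therefore tends to zero. Matching within good cubes gives at least $c\min(n,n^2h^d)$ pairs. This is at least $cnh^{d-1}$, because $nh\ge1$. \qed

\end{document}
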